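# Constrained Contextual Bandits with a Regret Guarantee for Every Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarkar and Sinha (2026) obtain square-root regret and constraint violation for constrained contextual bandits with adversarial contexts and no feasibility margin. Their regret is a signed sum, so reward gained by violating the constraint on some users can hide losses on others. We ask how much violation is needed when regret must be small on each of several overlapping groups. We answer this question, up to logarithmic factors, for every finite family of groups and every individual arrival sequence. The answer is a combinatorial quantity $\Lambda_R$, the *fragmentation* of the sequence. With $K$ actions and regression error $U$, our algorithm has regret $\widetilde O(R)$ on every group and violation $\widetilde O(\sqrt{KU}\,\Lambda_R)$. Regret $R/4$ forces violation $\Omega(\sqrt{KU}\,\Lambda_R)$, even if all group memberships are announced in advance. For groups defined by thresholds on $d$ independent features, the optimal common rate is $T^{2d/(3d+1)}$. Under adversarial arrivals, a single feature already gives the rate $T^{2/3}$.

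## 1 Introduction

In a constrained contextual bandit (CCB), a learner serves a stream of users and tries to collect reward while keeping an unknown expected cost non-positive. Sarkar and Sinha (2026) compete with the best policy that is feasible at every observed context. Using only online regression, they obtain $O(\sqrt{KTU})$ regret and $O(\sqrt{KTU}\log T)$ cumulative constraint violation (CCV).

Their violation bound is a sum of non-negative terms, so it also holds on every subpopulation. The same is true of regret in unconstrained realizable bandits. With a constraint, however, the learner can outperform the benchmark by being slightly infeasible, and their analysis uses this surplus to pay for later exploration. The users who receive the surplus need not be the ones who bear the exploration. Section 4 shows that their algorithm can have regret $\Omega(T/\log T)$ on half of the population, even with exact predictions.

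We therefore require small regret on each group in a prescribed family, and determine the violation that this requirement costs.

**Contributions.** We give an algorithm whose violation adapts to the fragmentation of the realized arrival sequence (Theorem 6). We prove a matching lower bound for each sequence separately (Theorem 7), assuming $K\ge3$ and $U\gtrsim\log T$. The two results differ by logarithmic factors in both regret and violation. We then evaluate the fragmentation for adversarial arrivals, random arrivals, and threshold groups (Theorem 9). This yields a polynomial separation between adversarial and stochastic contexts.

### 1.1 Related Work

| Work | Regret holds on | Regret | Violation | Condition |
|---|---|---|---|---|
| Sarkar and Sinha (2026) | whole population | $O(\sqrt{KTU})$ | $O(\sqrt{KTU}\log T)$ | no margin |
| Pandit et al. (2026) | every set of rounds | $O(\sqrt{KTU}/\zeta)$ | $O(\sqrt{KTU})$ | known margin $\zeta$ |
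| **Theorem 6** | every group | $\widetilde O(R)$ | $\widetilde O(\sqrt{KU}\Lambda_R)$ | no margin |
| **Theorem 7** | every group | at most $R/4$ | $\Omega(\sqrt{KU}\Lambda_R)$ | memberships known in advance |

**Constrained contextual bandits.** We build on the regression reduction of Foster and Rakhlin (2020). Paying for a growing penalty with negative regret comes from Sinha and Vaze (2024) and Sarkar and Sinha (2026). Pandit et al. (2026) choose a cost multiplier in each round by a scalar search, as we do. Their regret bound allows no cancellation, but it requires a known margin. Aggarwal (2026) proves regret–violation lower bounds for online convex optimization with noisy constraints, without groups.

**Multi-group learning.** In unconstrained prediction, regret on many overlapping groups can be controlled at a cost logarithmic in their number (Blum and Lykouris, 2020). The closest constrained work is by Bechavod et al. (2025a,b), who control regret and violation on collections of subsequences. They assume full feedback and compare with actions that are feasible for the realized outcomes. Their second paper gives $\widetilde O(T^{2/3})$ upper bounds without a margin. Our question is how the optimal rate depends on the groups and on the order of arrivals.

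**Techniques.** Our group weights adapt the online set cover algorithm of Alon et al. (2009). The lower bound uses the soft-covering idea of Wyner (1975), with a truncated second-moment argument to handle a learner who sees the codebook. The height and breadth in Section 6 are versions of the eluder dimension (Russo and Van Roy, 2013) and the star number (Hanneke and Yang, 2015). Foster et al. (2021) use such parameters of the model class for gap-dependent regret. Here they are parameters of the group family.

## 2 Problem Formulation

In round $t\le T$, a possibly adaptive adversary presents a context $x_t$. The learner chooses a distribution $\pi_t\in\Delta_K$ over $K\ge2$ actions and draws $a_t\sim\pi_t$. It observes a reward and a cost, both in $[-1,1]$.

**Assumption (Realizability).** Given the history, $x_t$ and $a_t$, the reward and cost have means $f^\star(x_t,a_t)$ and $g^\star(x_t,a_t)$. The functions $f^\star$ and $g^\star$ belong to known classes $\mathcal F$ and $\mathcal G$.

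Each context includes an observed *attribute* $z_t\in\mathcal Z$, and we write $\mathbf z=(z_1,\dots,z_T)$. The learner is given a family $\mathcal S$ of $M\ge2$ subsets of $\mathcal Z$, called *groups*. The family includes the whole population $\mathcal Z$.

### 2.1 Offline Benchmark

We assume that each context admits a distribution $\mu$ with $\langle g^\star(x_t),\mu\rangle\le0$. Let $\mu_t^\star$ maximize $\langle f^\star(x_t),\mu\rangle$ among these distributions. This is the benchmark of Sarkar and Sinha (2026).

### 2.2 Performance Metrics

Put $r_t=\langle f^\star(x_t),\mu_t^\star-\pi_t\rangle\in[-2,2]$, and define

$$
\mathsf{Regret}_t(S)=\sum_{\tau\le t:\ z_\tau\in S}r_\tau,
\qquad
\mathsf{CCV}_T^+=\sum_{t=1}^T\big(\langle g^\star(x_t),\pi_t\rangle\big)^+ .
$$

### 2.3 Online Regression Oracle

Before acting, the learner receives predictions $\hat f_t,\hat g_t\in[-1,1]^K$. Let

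$$
e_t=\mathbb E_{a\sim\pi_t}\big[(\hat f_t(a)-f^\star(x_t,a))^2+(\hat g_t(a)-g^\star(x_t,a))^2\big].
$$

We assume that, for a known $U\ge1$, with probability at least $1-\delta$,

$$
\sum_{t=1}^Te_t\le2U. \tag{1}
$$

For finite classes, one can take $U=O(1+\log(|\mathcal F||\mathcal G|/\delta))$ (Foster and Rakhlin, 2023).

Throughout, the regret target $R$ is an integer with

$$
3\sqrt{KTU}\le R\le T. \tag{2}
$$

In particular, $R\ge9KU$.

### 2.4 Fragmentation

A *group prefix* is a set of rounds of the form $\{\tau\le t:z_\tau\in S\}$, where $S\in\mathcal S$ and $0\le t\le T$. These are the sets on which regret is measured.

**Definition.** The *fragmentation* $\Lambda_R=\Lambda_R(\mathbf z)$ is the maximum of $|I|/\sqrt B$ over non-empty $I\subseteq[T]$ and $B\ge1$ such that $I$ can be covered by at most $|I|/R$ group prefixes, each containing at most $B$ rounds of $I$.

For example, suppose $I$ consists of $m$ blocks of $B\ge R$ rounds, and each block is isolated from the others by a group prefix. The ratio is then $m\sqrt B$, as though each block incurred its own square-root violation.

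Every admissible pair has $B\ge R$, and the pair $I=[T]$, $B=T$ is admissible. Hence

$$
\sqrt T\le\Lambda_R\le T/\sqrt R. \tag{3}
$$

## 3 Preliminaries

### 3.1 Inverse Gap Weighting

For $\hat v\in\mathbb R^K$ and $\gamma>0$, let $\mathsf{IGW}_\gamma(\hat v)$ be the unique minimizer over $\Delta_K$ of $\langle\hat v,p\rangle-\frac1{2\gamma}\sum_a\log p(a)$. It is continuous in $(\gamma,\hat v)$.

**Lemma 1** (Foster and Rakhlin, 2023; see Sarkar and Sinha, 2026, Section 3). *If $p=\mathsf{IGW}_\gamma(\hat v)$, then for all $v\in\mathbb R^K$ and $\mu\in\Delta_K$,*

$$
\langle v,p-\mu\rangle\le\frac K{2\gamma}+\gamma\,\mathbb E_{a\sim p}(v(a)-\hat v(a))^2 .
$$

### 3.2 A Decision Rule That Records Its Surplus

Fix $\hat f,\hat g\in[-1,1]^K$ and $\eta\in(0,1]$. For $\beta\ge0$, set

$$
p_\beta=\mathsf{IGW}_{\gamma(\beta)}(\beta\hat g-\hat f),
\qquad
\gamma(\beta)=\frac K{\eta(1+\beta^2)} .
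$$

By the intermediate value theorem, some $\beta\in[0,1/(2\eta)]$ satisfies

$$
(\langle\hat g,p_\beta\rangle)^+=2\eta\beta. \tag{4}
$$

The rule $\mathsf{Decide}(\hat f,\hat g,\eta)$ returns the distribution $p=p_\beta$ and the *credit* $w=\min\{\eta\beta^2,5\}$.

**Lemma 2.** *Let $f,g\in[-1,1]^K$, and let $\mu\in\Delta_K$ satisfy $\langle g,\mu\rangle\le0$. Put $e=\mathbb E_{a\sim p}[(\hat f(a)-f(a))^2+(\hat g(a)-g(a))^2]$. Then*

$$
\langle f,\mu-p\rangle+w\le\frac\eta2+\frac{2Ke}\eta,
\qquad
(\langle g,p\rangle)^+\le2\sqrt{\eta w}+5\sqrt{Ke}.
$$

*Proof.* Apply Lemma 1 with $v=\beta g-f$. By Cauchy–Schwarz, the expected squared error is at most $(1+\beta^2)e$. Since $\langle g,\mu\rangle\le0$,

$$
\langle f,\mu-p\rangle+\beta\langle g,p\rangle\le\frac{\eta(1+\beta^2)}2+\frac{Ke}\eta .
$$

Equation (4) gives $\beta\langle\hat g,p\rangle=2\eta\beta^2$. Moreover,

$$
\beta\langle\hat g-g,p\rangle\le\beta\sqrt e\le\frac{\eta\beta^2}2+\frac e{2\eta}.
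$$

Combining these relations gives

$$
\langle f,\mu-p\rangle+\eta\beta^2\le\frac\eta2+\frac{2Ke}\eta, \tag{5}
$$

which proves the first claim.

For the second, (4) gives $(\langle g,p\rangle)^+\le2\eta\beta+\sqrt e$. If $\eta\beta^2\le5$, then $2\eta\beta=2\sqrt{\eta w}$. Otherwise, (5) gives $\eta\beta^2\le\frac52+2Ke/\eta$, and so $\eta\beta^2\le4Ke/\eta$. In that case $2\eta\beta\le4\sqrt{Ke}$. ∎

### 3.3 Fractional Covers

**Lemma 3.** *Let $I\subseteq[T]$, and let $P_1,\dots,P_n$ be group prefixes with $|P_j\cap I|\le B$. For any weights $y_j\ge0$ with sum $Y$,*

$$
\sum_{t\in I}\min\Big\{1,\sum_{j:\ t\in P_j}y_j\Big\}\le2RY+2\sqrt B\,\Lambda_R .
$$

*Proof.* Call the left side $c$, and assume $c>2RY$. Select each $P_j$ independently with probability $1-e^{-y_j}$. Let $m$ be the number selected, and let $I'$ be the part of $I$ that they cover.

We have $\mathbb Em\le Y$. Since $1-e^{-u}\ge\frac12\min\{1,u\}$, we also have $\mathbb E|I'|\ge c/2$. Some outcome therefore satisfies $|I'|-Rm\ge c/2-RY>0$. For this outcome, $(I',B)$ is admissible in the definition of $\Lambda_R$. Thus $c/2-RY\le|I'|\le\sqrt B\,\Lambda_R$. ∎

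## 4 Algorithm Design and Analysis

**Comparison with Sarkar and Sinha (2026).** Their algorithm keeps one queue $Q$ of predicted violations and uses the penalty $\beta_t=\lambda e^{\lambda Q(t-1)}$. Take $K=2$, $U=1$ and exact predictions, so that $\lambda=1/(20\sqrt{2T})$. Their learning rate then satisfies $\gamma_t\le\sqrt{T/2}/\beta_t$.

Let $T$ be large and even, and let the rewards be $(0,1)$ in every round. The costs are $(0,\epsilon)$ in the first half and $(0,0)$ in the second, where $\epsilon=4\log T/(\lambda T)$. In the first half, the second action has probability at least $1/2$ whenever $\beta_t\le1/\epsilon$, so the queue grows by at least $\epsilon/2$. Since $\lambda e^{\lambda\epsilon T/4}=\lambda T\ge1/\epsilon$, the penalty reaches $1/\epsilon$ by the midpoint.

Afterwards $\gamma_t\le80\log T$, and the first action has probability at least $1/(2+160\log T)$. The users in the second half therefore suffer regret $\Omega(T/\log T)$.

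### 4.1 Construction of the Group Queues

We keep a queue $Q_t(S)$ of credits for each group. By Lemma 2, a smaller $\eta$ reduces the violation but makes prediction errors more expensive in regret. A group with credit $Q$ can afford $\eta$ of order $KU/Q$.

One could always choose $\eta$ to suit the poorest group containing $z_t$. This can be wasteful: if every user also forms a singleton group, $\eta$ never decreases. We instead use a weighted quantile of the queues, and raise the weight of each group that the quantile passes over.

Set

$$
L=\lceil\log_2(6T)\rceil,\qquad \rho=4RL,\qquad H=\rho\lceil\log_2M\rceil .
$$

**Algorithm 1.** Initialize $Q_0(S)=R$ for every group. Set $y_0(\mathcal Z)=1$, and $y_0(S)=1/M$ for the other groups. In round $t$:

1. Observe $x_t$ and obtain $\hat f_t,\hat g_t$.
2. Let $k_t$ be the smallest integer $k\ge0$ with
$$\sum_{S\ni z_t:\ Q_{t-1}(S)\le2^kR}y_{t-1}(S)\ge1 .$$
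Set $q_t=2^{k_t}R$ and $\eta_t=8KU/q_t$.
3. Compute $(\pi_t,w_t)=\mathsf{Decide}(\hat f_t,\hat g_t,\eta_t)$. Play $a_t\sim\pi_t$ and update the oracles.
4. Call $S$ *exposed* if $z_t\in S$ and $Q_{t-1}(S)\le q_t/2$. Set $y_t(S)=2^{1/\rho}y_{t-1}(S)$ for exposed groups, and keep the other weights unchanged.
5. Set $Q_t(S)=Q_{t-1}(S)+w_t\mathbf 1\{z_t\in S\}$ for every group.

The group $\mathcal Z$ has weight at least one and queue at most $6T$, so $k_t\le L$. Condition (2) ensures $\eta_t\le1$.

**Computation.** Each round requires $O(M+L)$ bookkeeping operations and the solution of the scalar equation (4). The algorithm never computes $\Lambda_R$.

### 4.2 Analysis: The Regret Decomposition

By minimality of $k_t$, the groups exposed in round $t$ have total weight less than one before the update. After $H$ exposures, a group has weight at least one. Hence

$$
\text{each group is exposed at most }H\text{ times.} \tag{6}
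$$

**Proposition 4.** *On the event (1), for every $S\in\mathcal S$ and $t\le T$,*

$$
\mathsf{Regret}_t(S)\le2R+7H,
\qquad
\mathsf{CCV}_T^+\le6\sqrt{KU}\sum_{\tau=1}^T\sqrt{\frac{w_\tau}{q_\tau}}+8\sqrt{KTU}.
$$

*Proof.* Consider a round $\tau\le t$ with $z_\tau\in S$. If $S$ is exposed, we use $r_\tau+w_\tau\le7$. Otherwise $q_\tau<2Q_t(S)$, and Lemma 2 gives

$$
r_\tau+w_\tau\le\frac{4KU}{q_\tau}+\frac{q_\tau e_\tau}{4U}\le\frac{4KU}R+\frac{Q_t(S)e_\tau}{2U}.
$$

The credits in these rounds sum to $Q_t(S)-R$. Summing, and using (1) and (6), gives

$$
\mathsf{Regret}_t(S)+Q_t(S)-R\le7H+\frac{4KTU}R+Q_t(S).
$$

The queue cancels, and $4KTU/R\le R$ by (2).

For the violation, sum the second inequality of Lemma 2 and use $\sum_\tau\sqrt{e_\tau}\le\sqrt{2TU}$. ∎

The next step bounds the remaining sum, which depends on the whole run, in terms of the attributes alone.

**Proposition 5.** *For an absolute constant $C$, every run satisfies*

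$$
\sum_{t=1}^T\sqrt{\frac{w_t}{q_t}}\le C\big(L^2+\sqrt{L\log M}\big)\Lambda_R .
$$

*Proof.* Define

$$
P_S^k=\{t:z_t\in S,\ Q_{t-1}(S)\le2^kR\}.
$$

Queues never decrease, so $P_S^k$ is a group prefix. Considering its last round gives

$$
\sum_{t\in P_S^k}w_t\le2^kR+5-R\le2^kR. \tag{7}
$$

We apply Lemma 3 twice, both times with the final weights $y_T(S)$. Let $Y$ be their sum.

*Step 1: the total weight.* For $0\le k<L$, let $J_k=\{t:k_t=k+1\}$. A group $S$ is exposed at $t\in J_k$ exactly when $t\in P_S^k$. Thus $|P_S^k\cap J_k|\le H$ by (6). Since weights never decrease, the total weight exposed at such a round is at most

$$
\min\Big\{1,\sum_{S:\ t\in P_S^k}y_T(S)\Big\}.
$$

No group is exposed when $k_t=0$. The initial weights sum to at most two, and $2^{1/\rho}-1\le1/\rho$. Applying Lemma 3 to each $J_k$ therefore gives

$$
\rho(Y-2)\le L\big(2RY+2\sqrt H\,\Lambda_R\big).
$$

Since $\rho=4RL$, this rearranges to

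$$
RY\le4R+\sqrt H\,\Lambda_R. \tag{8}
$$

*Step 2: the credits.* For $0\le k\le L$ and $1\le i\le L$, put

$$
I_{k,i}=\{t:k_t=k,\ 5\cdot2^{-i}<w_t\le10\cdot2^{-i}\},
\qquad
B_{k,i}=2^{k+i}R/5 .
$$

By (7), $|P_S^k\cap I_{k,i}|\le B_{k,i}$. By the choice of $k_t$, each $t\in I_{k,i}$ lies in prefixes $P_S^k$ of total weight at least one. Lemma 3 gives

$$
|I_{k,i}|\le2RY+2\sqrt{B_{k,i}}\,\Lambda_R .
$$

On $I_{k,i}$ we have $w_t/q_t\le2/B_{k,i}$. Every round outside these sets has $w_t\le1/T$. Consequently,

$$
\sum_t\sqrt{\frac{w_t}{q_t}}\le\sqrt T+2\sqrt2\sum_{k,i}\Big(\frac{RY}{\sqrt{B_{k,i}}}+\Lambda_R\Big).
$$

The geometric sum $\sum_{k,i}B_{k,i}^{-1/2}$ is $O(R^{-1/2})$. The claim now follows from (8), $H/R=O(L\log M)$, and $\sqrt R\le\sqrt T\le\Lambda_R$. ∎

### 4.3 Main Result

**Theorem 6.** *With probability at least $1-\delta$, Algorithm 1 satisfies*

$$
\max_{S\in\mathcal S,\ t\le T}\mathsf{Regret}_t(S)=O(R\log T\log M)
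$$

*and*

$$
\mathsf{CCV}_T^+=O\Big(\sqrt{KU}\,\Lambda_R(\mathbf z)\big(\log^2T+\sqrt{\log T\log M}\big)\Big),
$$

*where $\mathbf z$ is the realized attribute sequence.*

*Proof.* Combine Propositions 4 and 5 with (3). ∎

## 5 A Lower Bound for Every Sequence

**Theorem 7.** *Let $K\ge3$ and $U\ge90+8\log T$, and let $R$ satisfy (2). For every family $\mathcal S$ and every sequence $\mathbf z$, there are a known reward function, a cost class with $\log|\mathcal G|\le U$, and an oblivious random context sequence with attributes $\mathbf z$ such that the following holds.*

*Suppose a learner, who may know $\mathbf z$, has $\mathbb E\,\mathsf{Regret}_t(S)\le R/4$ for all $S$, $t$ and $g^\star\in\mathcal G$. Then for some $g^\star\in\mathcal G$,*

$$
\mathbb E\,\mathsf{CCV}_T^+\ge\frac1{40}\sqrt{KU}\,\Lambda_R(\mathbf z).
$$

These classes have oracles with error $O(U)$ at failure probability $1/T$, so Theorem 6 applies to them. All mean costs in the construction are non-negative, so the lower bound also holds for signed violation.

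**Construction.** Take $I$, $B$ and group prefixes $P_1,\dots,P_m$ attaining $\Lambda_R$, with $mR\le|I|$. Put

$$
\kappa=K-1,\qquad N=\lfloor e^{U/2}\rfloor,\qquad \epsilon^2=\frac{\kappa\log N}{128B}.
$$

The assumptions give $N\ge\max\{2^{64},\kappa^4\}$ and $\frac1{24}\sqrt{KU/B}\le\epsilon\le\frac12$.

Outside $I$, all rewards and costs are zero. On $I$, one *safe* action has reward and cost zero. The other $\kappa$ actions are *risky*: they have reward one and random costs in $\{-1,1\}$.

For each round $t$ and each $i\in[N]$, independently draw a uniform ordered pair of distinct risky actions. Let $D_{t,i}\in\{-1,0,1\}^K$ equal $-1$ on the first action, $+1$ on the second, and zero elsewhere. For each risky action $a$,

$$
\mathbb ED_{t,i}(a)=0,\qquad \mathbb ED_{t,i}(a)^2=2/\kappa .
$$

The context $x_t$ lists $z_t$, the indicators of $t\in I$ and $t\in P_j$, and all the vectors $D_{t,i}$. The cost class consists of the following functions of the context.

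- Under $g_0$, every risky action has mean cost $\epsilon$ on $I$.
- Under $g_{j,i}$, risky action $a$ has mean cost $\epsilon(1+D_{t,i}(a))$ on $P_j\cap I$. Elsewhere $g_{j,i}$ agrees with $g_0$.

The class has at most $1+TN\le e^U$ members. Let $\mathbb P_0$ be the law of the transcript under $g_0$. Let $\mathbb P_j$ be the average over $i$ of its laws under $g_{j,i}$.

**Lemma 8.** *For every learner and every $j$, the total variation distance between $\mathbb P_0$ and $\mathbb P_j$ is at most $1/8$.*

*Proof.* All expectations are under $\mathbb P_0$. Let $Z_{i,t}$ be the likelihood ratio of $g_{j,i}$ to $g_0$ after round $t$. It changes only in the at most $B$ rounds of $P_j\cap I$. In such a round, with observed cost $c_t$, it is multiplied by

$$
1+\epsilon D_{t,i}(a_t)\xi_t,\qquad \xi_t=\frac{c_t}{1+\epsilon c_t}.
$$

Given the history, context and action, $\xi_t$ has mean zero and second moment at most $1/(1-\epsilon^2)\le2$.

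Let $W_{i,t}$ be the martingale $Z_{i,t}$ stopped when it first exceeds $\Theta=N^{1/8}$. Define

$$
\overline W_t=\frac1N\sum_iW_{i,t},\qquad s_t=\frac1N\sum_i\mathbb EW_{i,t}^2\ge1 .
$$

Fix $t\in P_j\cap I$ and condition on the history before $x_t$. Set $u_i=W_{i,t-1}$ if martingale $i$ has not stopped, and $u_i=0$ otherwise. Then $0\le u_i\le\Theta$, and the increment of $W_i$ is $\epsilon u_iD_{t,i}(a_t)\xi_t$.

For risky $a$, put $X_a=\sum_iu_i^2D_{t,i}(a)^2$. Independence over $i$ gives

$$
\sum_a\operatorname{Var}X_a\le2N\Theta^4=2N^{3/2}.
$$

The $X_a$ have a common mean, and $\kappa\le N^{1/4}$. Therefore

$$
\mathbb E\max_aX_a\le\frac2\kappa\sum_iu_i^2+\sqrt2N^{3/4}\le\frac2\kappa\Big(\sum_iW_{i,t-1}^2+N\Big).
$$

This bound covers any choice of action after seeing the context. It follows that $s_t\le(1+8\epsilon^2/\kappa)s_{t-1}$, and so

$$
s_T\le e^{8B\epsilon^2/\kappa}=N^{1/16}.
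$$

Similarly, the increment of $\overline W$ has conditional second moment at most

$$
\frac{2\epsilon^2}{N^2}\sum_a\mathbb E\Big(\sum_iu_iD_{t,i}(a)\Big)^2
=\frac{4\epsilon^2}{N^2}\sum_iu_i^2\le4\epsilon^2N^{-3/4}.
$$

Hence $\operatorname{Var}\overline W_T\le N^{-1/2}\log N/32\le2^{-8}$.

Finally, $Z_{i,T}\ge W_{i,T}-W_{i,T}^2/\Theta$. Indeed, either $Z_{i,T}=W_{i,T}$, or $W_{i,T}>\Theta$ and the right side is negative. The total variation distance is thus

$$
\mathbb E\Big(1-\frac1N\sum_iZ_{i,T}\Big)^+\le\mathbb E|1-\overline W_T|+\frac{s_T}\Theta\le\frac1{16}+N^{-1/16}\le\frac18 .\qquad∎
$$

*Proof of Theorem 7.* Under $g_{j,i}$, every round in $P_j\cap I$ has a risky action of mean cost zero. The benchmark therefore earns one in each of these rounds. The expected regret on $P_j$ equals the expected number of safe plays in $P_j\cap I$.

Partition $I$ into sets $I_j\subseteq P_j$, and let $F_j$ count the safe plays in $I_j$. Lemma 8 gives

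$$
\mathbb E_0F_j\le\mathbb E_jF_j+\frac{|I_j|}8. \tag{9}
$$

The regret assumption gives $\mathbb E_jF_j\le R/4$. Summing over $j$ and using $mR\le|I|$, we find that under $g_0$ the learner makes at least $5|I|/8$ risky plays on $I$ in expectation. Each has mean cost $\epsilon$, and $\frac58\epsilon|I|\ge\frac1{40}\sqrt{KU}\Lambda_R$. ∎

**Remark (random attributes).** Suppose $\mathbf z$ is random, the number $B$ and the groups and end times of the $P_j$ are fixed, and membership in $I\subseteq\bigcup_jP_j$ depends only on $(t,z_t)$. Assume that, with probability at least $1/2$, all $|P_j\cap I|\le B$ and $|I|\ge n_0$, where $n_0\ge mR$ is fixed.

Apply (9) conditionally on each such $\mathbf z$, and then average. Since $F_j\ge0$, the expected number of risky plays is at least $\frac7{16}n_0-mR/4\ge\frac3{16}n_0$. The violation is therefore $\Omega(n_0\sqrt{KU/B})$, even if regret is controlled only on average over $\mathbf z$.

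## 6 Evaluating the Fragmentation

The *height* $h$ of $\mathcal S$ is the length of the longest list of groups in which no group is contained in the union of its predecessors. The *breadth* $b$ is the largest number of groups none of which is contained in the union of the others.

**Theorem 9.**

*(a) Adversarial attributes. For every family,*
$$\tfrac12\sqrt{T\min\{h,T/R\}}\le\max_{\mathbf z}\Lambda_R(\mathbf z)\le\sqrt{T\min\{h,T/R\}}.$$

*(b) Random attributes. If $\mathbf z$ is i.i.d. or in uniformly random order, then with probability at least $1-1/T$,*
$$\Lambda_R\le10\sqrt{T\min\{b,T/R\}}.$$
*For some i.i.d. law, $\Lambda_R\ge\frac12\sqrt{T\min\{b,T/R\}}$ with probability at least $1-Te^{-R/3}$.*

*(c) Threshold groups. Let the $z_t$ be independent and uniform on $[0,1]^d$. Let the groups be the sets $\{z:z\ge\theta\text{ coordinatewise}\}$, where each $\theta_i\in[0,1)$ is a fraction with denominator at most $T$. With probability at least $1-2T^2e^{-R/16}$,*
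$$\Lambda_R=\Theta_d\Big(\sqrt T\,(T/R)^{\frac{d-1}{2d+2}}\Big).$$

*Proof.* In each upper bound, $(I,B)$ is an arbitrary admissible pair with a fixed cover. We may assume $R\le B\le T$.

**(a)** Take the last remaining round of $I$, choose a covering prefix that contains it, and delete that prefix from $I$. Every remaining round is earlier, so its attribute lies outside the chosen group. Repeating this produces a list of groups, none contained in the union of its predecessors. Thus $|I|\le hB$, and $|I|/\sqrt B\le\sqrt{hT}$. The bound $T/\sqrt R$ is (3).

Conversely, let $m=\min\{h,\lfloor T/R\rfloor\}$. Choose groups $S_1,\dots,S_m$ and points $\sigma_j\in S_j\setminus\bigcup_{i<j}S_i$. Begin the sequence with $\sigma_m,\dots,\sigma_1$, each repeated $\lfloor T/m\rfloor$ times. Each block is a group prefix, so $\Lambda_R\ge m\sqrt{\lfloor T/m\rfloor}\ge\sqrt{mT/2}$.

**(b)** Condition on the multiset of attributes. Unions of groups have VC dimension at most $b$, so by Sauer's lemma they have at most $(T+1)^b$ traces on this multiset.

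For a difference $A$ of two such unions, let $n(A)=|\{t:z_t\in A\}|$. For an interval $J$, the count $X=|\{t\in J:z_t\in A\}|$ is hypergeometric. Its exponential moment is at most that of the corresponding binomial (Hoeffding, 1963, Theorem 4), so $\mathbb Ee^X\le e^{2\mathbb EX}$. Put $\Gamma=5b\log(T+1)$. By Markov's inequality and a union bound, with probability at least $1-1/T$,

$$
|\{t\in J:z_t\in A\}|\le\frac{2|J|\,n(A)}T+\Gamma
\quad\text{for all }A,J. \tag{10}
$$

Let the covering prefixes have groups $S_j$ and end times $t_j$. Put $A_u=\bigcup\{S_j:t_j>u\}$. These sets decrease with $u$, are empty for $u\ge T$, and satisfy $z_t\in A_{t-1}$ for every $t\in I$. A minimal subcover of $A_u$ uses at most $b$ groups. Hence

$$
|\{t\in I:t\le u,\ z_t\in A_u\}|\le bB. \tag{11}
$$

Split time into blocks $((i-1)\ell,i\ell]$, where $\ell\le T$. A round of $I$ in block $i$ has its attribute in either $A_{i\ell}$ or $A_{(i-1)\ell}\setminus A_{i\ell}$. By (11), there are at most $bBT/\ell$ rounds of the first kind. The differences are disjoint, so by (10) there are at most $2\ell+2T\Gamma/\ell$ rounds of the second kind.

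Taking $\ell=\lceil\sqrt{T(bB+2\Gamma)}\rceil$ gives

$$
|I|\le5\sqrt{T(bB+2\Gamma)}.
$$

This also holds trivially if $\ell>T$. By (2), $B\ge R\ge4\log(T+1)$, so $|I|/\sqrt B\le10\sqrt{bT}$. Together with (3), this proves the upper bound.

For the converse, take $m=\min\{b,\lfloor T/R\rfloor\}$ groups, each with a point outside the others. Draw attributes uniformly from these $m$ points. By a Chernoff bound, with probability at least $1-Te^{-R/3}$, every point appears at most $2T/m$ times. Take $I=[T]$ and $B=2T/m$.

**(c)** For each integer $n\ge1$ with $T/n^{d+1}\ge R$, divide every feature axis into $n$ equal parts. Divide time into $n$ nearly equal parts, numbered from last to first. By Chernoff bounds, with the stated probability, every cell of every such grid contains between $T/(4n^{d+1})$ and $4T/n^{d+1}$ rounds.

For the upper bound, take $n=\lfloor(T/B)^{1/(d+1)}\rfloor$. The grid splits into at most $(d+1)n^d$ diagonals in direction $(1,\dots,1)$. A group prefix that contains a round of one cell contains all rounds of all higher cells on that diagonal. Considering the lowest cell that meets $I$, we see that each diagonal holds at most $B+4T/n^{d+1}=O_d(B)$ rounds of $I$. Therefore

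$$
|I|/\sqrt B=O_d(n^d\sqrt B)=O_d\Big(\sqrt T\,(T/B)^{\frac{d-1}{2d+2}}\Big),
$$

and $B\ge R$ gives the claim.

For the lower bound, (3) suffices when $R>T/4$. Otherwise take $n=\lfloor(T/(4R))^{1/(d+1)}\rfloor$. Some value of the index sum is shared by at least $n^d/(d+1)$ cells, and none of these cells dominates another. Let $I$ consist of their rounds. Each cell is isolated within $I$ by a group prefix, and contains between $R$ and $O_d(R)$ rounds. Thus $\Lambda_R=\Omega_d(n^d\sqrt R)$. ∎

**Corollary 10.** *Fix $K\ge3$. Suppose $90+8\log T\le U=O(\log T)$ and $\log M=O(\log T)$. Over classes of log-cardinality at most $U$, the optimal common bound on expected group regret and expected violation has the following order, up to logarithmic factors.*

| Attributes and groups | Optimal rate |
|---|---|
| Adversarial attributes | $\min\{\sqrt{hT},\,T^{2/3}\}$ |
| Worst-case i.i.d. attributes | $\min\{\sqrt{bT},\,T^{2/3}\}$ |
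| Thresholds on $d$ independent uniform features, $d$ fixed | $T^{2d/(3d+1)}$ |

*In each row, the rest of the context may be adversarial.*

*Proof.* Substitute Theorem 9 into Theorems 6 and 7, and balance $R$ against $\sqrt{KU}\Lambda_R$. For the last two rows, the lower-bound witnesses in Theorem 9 satisfy the conditions of the remark in Section 5 when $T$ is large. ∎

In the lower bound for the second row, all membership indicators are functions of $z_t$, so the entire contexts are i.i.d. Thresholds on one feature have $b=1$ and $h\ge T$. Their optimal rate is therefore $\sqrt T$ for stochastic contexts and $T^{2/3}$ for adversarial contexts, up to logarithmic factors.

## 7 Conclusion

Without a feasibility margin, a regret guarantee for every group can have a polynomial cost in constraint violation. The fragmentation of the arrival sequence determines this cost. A single online algorithm matches a learner that knows the sequence in advance, up to logarithmic factors in regret and violation. We have not determined the optimal logarithmic factors, or whether the linear dependence of the running time on the number of groups can be removed.
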